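\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[proposition]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Agnostic Query Learning of Low-Degree Classifiers\\ via Dual Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Membership queries make parities agnostically learnable in polynomial time. This paper gives query algorithms that reach error $\OPT+\eps$ for classifiers of any constant degree. Polynomial threshold functions are learned in time quasi-polynomial in the dimension $n$ and in $1/\eps$. This holds under the uniform distribution on the cube, the Gaussian, or any other known product distribution, whereas polynomial regression takes time exponential in $1/\eps$. Polynomials over $\mathbb{F}_2$ are learned under the uniform distribution in time polynomial in $n$ and $1/\eps$. Both results come from one algorithm, which learns the dual function of a Gowers-type norm one coordinate at a time. Its hypotheses are circuits, and its analysis uses no inverse theorem.
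\end{abstract}

\section{Introduction}

A \emph{polynomial threshold function} (PTF) of degree $k$ is a classifier $\sgn(p(x))$, where $p$ is a real polynomial of degree at most $k$ in $n$ variables and $\sgn(0)=1$. Its counterpart over $\mathbb{F}_2$ is $(-1)^{P(x)}$ for a polynomial $P$ of degree at most $k$. For constant $k$ and noiseless labels, these classes can be learned by linear programming and Gaussian elimination, respectively. Neither method tolerates arbitrary labels.

\subsection{Past Approaches to Agnostic Learning}

In agnostic learning, a point $x$ is drawn from a known distribution, and its label $y\in\{\pm1\}$ has an arbitrary conditional mean $f(x)$. The error of a classifier is $\err(c)=\Pr[c(x)\neq y]$. The learner must output a classifier of any form with error at most $\OPT+\eps$, where $\OPT$ is the least error in the class. A \emph{membership query} returns an independent label at a point of the learner's choice. Deterministic labelings are a special case.

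The standard method for PTFs is polynomial regression \citep{kkms}. For constant $k$ it takes time $n^{\mathrm{poly}(1/\eps)}$ on the cube \citep{dhk}. Under the Gaussian it takes time $n^{\widetilde O(k^2/\eps^2)}$ \citep{psw}, which is nearly optimal among statistical query algorithms \citep{dkpz}. Membership queries avoid this barrier for Gaussian classifiers that depend on only a few directions \citep{dkktz}. That result does not cover a general quadratic, and its running time is still exponential in $1/\eps$. \citet{karchmer} gives agnostic query learners for circuits with few PTF gates, in time $2^{n-s(n)}$ for a nontrivial saving $s(n)$. To our knowledge, no algorithm quasi-polynomial in $n/\eps$ was known even for $k=2$.

Over finite fields, degree one is handled by the algorithm of \citet{gl} and \citet{km}, which also underlies the agnostic learning of decision trees \citep{gkk}. Work on higher degrees has proceeded by making inverse theorems for the Gowers norms algorithmic. Degree two is now well understood \citep{tw,ggmt,bc}. For degree three, \citet{klt} find a correlated polynomial with a superpolynomial loss in the correlation. We know of no earlier learner for all constant degrees whose running time is polynomial in $n$ and $1/\eps$.

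\subsection{Contributions}

For every constant $k$, we give membership query algorithms with error $\OPT+\eps$ for the following classes (Corollaries \ref{cor:cube} and \ref{cor:product}).
\begin{center}
\begin{tabular}{lll}
Class & Distribution & Time\\ \hline
degree-$k$ PTFs & uniform on $\{0,1\}^n$ & $(n/\eps)^{O(\log^{k+1}n)}$\\
degree-$k$ PTFs & any known product on $\mathbb{R}^n$ & $\exp(O(\log^{k+2}(n/\eps)))$\\
degree-$k$ polynomials over $\mathbb{F}_2$ & uniform on $\mathbb{F}_2^n$ & $(n/\eps)^{O(1)}$
\end{tabular}
\end{center}
The same method learns intersections and majorities of polynomially many PTFs on the cube in quasi-polynomial time (Corollary \ref{cor:margin}).

Our approach is to learn the \emph{dual function} of the labels. This function can be queried, and it correlates with the labels whenever a low-degree classifier does. We approximate its restrictions to the first $i$ coordinates for $i=1,\ldots,n$. At each stage we keep a short list of circuits, and we fit a restriction by multiplying members of the list by dual functions of one lower order. The main step shows that rebuilding the list increases the squared error only additively. We can therefore afford $n$ stages.

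Several ingredients come from earlier work. The norms are those of \citet{gowers} and an average of the box norms of \citet{bns} over random partitions; see also \citet{vw}. For two parts, the average is the swap norm of \citet{bklm}. Dual functions are used by \citet{gt}, and the link between threshold gates and multiparty communication is due to \citet{nisan}. Sweeping over coordinates while keeping a small description is the pattern of \citet{km}, of the tensor-train decomposition \citep{oseledets}, and of the improper learner for matrix product states of \citet{bakshi}. The last two methods combine members of their lists with scalar coefficients, whereas our coefficients are themselves learned functions. Our descent iteration is a variant of the boosting argument of \citet{ttv}.

\section{Norms for Low-Degree Classifiers}

Fix $k\geq1$. Constants in $O(\cdot)$ depend only on $k$, and accuracy parameters lie in $(0,1]$. We work on $X_n=\mathbb{Z}_b^n$ with $b\geq2$. The inner product $\langle f,g\rangle=\E f\bar g$ and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the uniform measure. A function is \emph{bounded} if it takes values in $[-1,1]$. We write $\chi_\xi$ for the character indexed by $\xi\in X_n$, and $|\xi|$ for the number of nonzero entries of $\xi$. At most $(nb)^L$ characters have $|\xi|\leq L$. We use the convention $0^0=1$.

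\subsection{Cube Norms and Dual Functions}

We draw random directions $h_1,\ldots,h_{k+1}\in X_n$. The columns $(h_{1,l},\ldots,h_{k+1,l})$ for $l=1,\ldots,n$ are independent, and they follow one of two schemes.
\begin{itemize}
\item In the \emph{uniform scheme}, all entries are independent and uniform. We set $\rho=0$ and $\Gamma=1$.
\item In the \emph{partition scheme}, each coordinate $l$ is assigned to a uniformly random $j\in\{1,\ldots,k+1\}$. The entry $h_{j,l}$ is uniform, and the rest of the column is zero. We set $\rho=k/(k+1)$ and $\Gamma=\log_2(nb)$.
\end{itemize}

Call a law on $\mathbb{Z}_b$ \emph{lazy with parameter} $\alpha\in[0,1]$ if it mixes the point mass at zero, with weight $\alpha$, and the uniform law. In both schemes, each entry is lazy with parameter $\rho$, and its conditional law given the rest of its column is also lazy. Mixtures of lazy laws are lazy. Hence the second property persists if we discard directions or replace a fixed set of entries by zero.

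If $x$ is uniform and $h$ has independent lazy entries with parameters $\alpha_l$, then Fourier expansion gives
\begin{equation}\label{eq:lazy}
\E\, G(x)\overline{G'(x+h)}=\sum_\xi\Big(\prod_{l:\xi_l\neq0}\alpha_l\Big)\widehat G(\xi)\overline{\widehat{G'}(\xi)}.
\end{equation}
For $1\leq d\leq k+1$ and complex functions $f_\omega$ indexed by $\omega\in\{0,1\}^d$, define
\[
[f_\omega]=\E\prod_{\omega}\mathcal{C}^{|\omega|}f_\omega(x+\omega\cdot h),
\]
where $\mathcal{C}$ is complex conjugation and $\omega\cdot h=\sum_{j\leq d}\omega_jh_j$. Let $\Lambda_d(f)$ be this bracket when every $f_\omega$ equals $f$. The \emph{cube norm} of $f$, and the \emph{dual function} of a real $f$, are
\[
\|f\|_{[d]}=\Lambda_d(f)^{1/2^d},\qquad \D_df(x)=\E_h\prod_{\omega\neq0}f(x+\omega\cdot h).
\]
Our first result is the Gowers--Cauchy--Schwarz inequality for these norms.

\begin{proposition}\label{prop:gcs}
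We have $\Lambda_d\geq0$ and $|[f_\omega]|\leq\prod_\omega\|f_\omega\|_{[d]}$. The function $\|\cdot\|_{[d]}$ is a seminorm, and so $\Lambda_d$ is convex. If $f$ is bounded, then so is $\D_df$, and
\begin{equation}\label{eq:dual}
\langle f,\D_df\rangle=\Lambda_d(f),\qquad |\langle e,\D_df\rangle|\leq\|e\|_{[d]}\quad\text{for all }e.
\end{equation}
\end{proposition}

\begin{proof}
Fix $j\leq d$ and condition on the other $d-1$ directions. Grouping the factors by $\omega_j$ writes the bracket as $\E\,G_0(x)\overline{G_1(x+h_j)}$. By (\ref{eq:lazy}) this is a positive semidefinite form in $(G_0,G_1)$, and it remains one after averaging over the other directions. This gives $\Lambda_d\geq0$. By Cauchy--Schwarz it also gives
\[
|[f_\omega]|^2\leq[f_{\omega^{j\to0}}]\cdot[f_{\omega^{j\to1}}],
\]
where $\omega^{j\to a}$ is $\omega$ with its $j$-th entry set to $a$. Applying this for $j=1,\ldots,d$ proves the bound on the bracket.

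Expanding $\Lambda_d(f+g)$ into brackets and bounding each one gives $\Lambda_d(f+g)\leq(\|f\|_{[d]}+\|g\|_{[d]})^{2^d}$. Last, $\langle e,\D_df\rangle$ is the bracket with $e$ at $\omega=0$ and $f$ elsewhere. Since $\|f\|_{[d]}\leq1$, this proves (\ref{eq:dual}).
\end{proof}

\subsection{Gauge of the Polynomial Phases}

Call a real function on $X_n$ \emph{$k$-local} if it is a sum of functions that each depend on at most $k$ coordinates. A real polynomial of degree $k$ is $k$-local, whatever real values are assigned to the symbols in each coordinate.

In the partition scheme, a \emph{phase} is a function $\exp(\mathrm{i}p)$ with $p$ $k$-local. In the uniform scheme, it is a function $\exp(2\pi\mathrm{i}P/b)$ with $P$ a polynomial of degree at most $k$ over $\mathbb{Z}_b$. We measure classifiers by the associated gauge
\[
\|c\|_{A}=\inf\Big\{\sum_j|a_j| : c=\sum_ja_j\theta_j,\ a_j\in\mathbb{C},\ \theta_j\text{ a phase}\Big\}.
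\]

\begin{proposition}\label{prop:gauge}
If $\|c\|_A$ is finite, then $|\langle e,c\rangle|\leq\|c\|_A\|e\|_{[k+1]}$ for all $e$.
\end{proposition}

\begin{proof}
We claim that every phase $\theta$ satisfies $\prod_\omega\mathcal{C}^{|\omega|}\theta(x+\omega\cdot h)=1$, where $\omega$ ranges over $\{0,1\}^{k+1}$. In the uniform scheme this holds because $k+1$ differences annihilate $P$. In the partition scheme, consider a term of $p$ that depends on a set $S$ of at most $k$ coordinates. Some direction $h_j$ is assigned no coordinate of $S$, and so the alternating sum of this term cancels along $\omega_j$.

It follows that $\langle e,\theta\rangle$ is the bracket with $e$ at $\omega=0$ and $\theta$ elsewhere. Proposition \ref{prop:gcs} gives $|\langle e,\theta\rangle|\leq\|e\|_{[k+1]}$, and the result follows by linearity.
\end{proof}

\begin{proposition}\label{prop:ptf}
In the partition scheme, $\|\sgn(p)\|_A=O((nb)^k\log(nb))$ for every $k$-local $p$.
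\end{proposition}

\begin{proof}
The function $p$ is linear in the $m\leq(nb)^k$ Boolean features $\mathbf{1}[x_S=a]$ with $|S|=\min(k,n)$. Every linear threshold function of $m$ Boolean variables has a representation whose weights and threshold are integers of magnitude $2^{O(m\log m)}$ \citep{muroga}. Hence $\sgn(p)=\sgn(P)$ for an integer-valued $k$-local $P$ with $|P|<N$, where $\log N=O(m\log m)$.

Let $s:\mathbb{Z}_{2N}\to\{\pm1\}$ equal $1$ exactly on $\{0,\ldots,N-1\}$. Then
\[
\sgn(p)=s(P\bmod 2N)=\sum_{j=1}^{2N-1}\widehat s(j)\exp(\pi\mathrm{i}jP/N),
\]
and each exponential is a phase. Summing a geometric series gives $|\widehat s(j)|\leq1/\min(j,2N-j)$. The gauge is thus at most $2(1+\ln N)$.
\end{proof}

\subsection{Slices of a Dual Function}

For $0\leq i\leq n$ and $z\in X_{n-i}$, the \emph{slice} of a function $e$ on $X_n$ is the function $e_z=e(\cdot,z)$ on $X_i$. We next bound a cube norm by the lower-order cube norms of products of two independent slices.

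\begin{proposition}\label{prop:slice}
Let $2\leq d\leq k+1$, let $e$ be bounded, and let $z,z'$ be independent and uniform on $X_{n-i}$. For every integer $L\geq0$,
\[
\Lambda_d(e)\leq\rho^{L+1}+(nb)^L\,\E\,\Lambda_{d-1}(e_ze_{z'}).
\]
\end{proposition}

\begin{proof}
For $j=1,\ldots,d-1$ in turn, replace the last $n-i$ entries of $h_j$ by zero. Conditionally on the other directions, the cube average has the form (\ref{eq:lazy}) with $G=G'$. The replacement leaves the law of the other directions unchanged and raises some parameters $\alpha_l$ to one. Thus no replacement decreases the cube average.

Now $h_1,\ldots,h_{d-1}$ are supported on the first $i$ coordinates. Given these directions, the entries of $h_d$ are independent and lazy, and the last $n-i$ of them have parameter $\rho$. Put $G(x,z)=\prod_{\omega\in\{0,1\}^{d-1}}e_z(x+\omega\cdot h)$. By (\ref{eq:lazy}),
\[
\Lambda_d(e)\leq\sum_{\zeta\in X_{n-i}}\rho^{|\zeta|}\,\E_h\sum_{\xi\in X_i}|\widehat G(\xi,\zeta)|^2.
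\]
The terms with $|\zeta|>L$ contribute at most $\rho^{L+1}$ because $|G|\leq1$. For each remaining $\zeta$, Parseval's identity gives
\[
\E_h\sum_\xi|\widehat G(\xi,\zeta)|^2=\E_{h,x}\big|\E_z\,G(x,z)\overline{\chi_\zeta(z)}\big|^2=\E_{z,z'}\,\chi_\zeta(z'-z)\,\Lambda_{d-1}(e_ze_{z'}).
\]
This is at most $\E\,\Lambda_{d-1}(e_ze_{z'})$, since $\Lambda_{d-1}\geq0$.
\end{proof}

Our algorithm produces slices at random, and so we use the following form of this bound.

\begin{cor}\label{cor:slice}
Let $F=\D_df$ with $f$ bounded and $d\geq2$. Let $(Z,e)$ and $(Z',e')$ be independent and identically distributed, where $Z$ is uniform on $X_{n-i}$ and $e$ is a random bounded function on $X_i$. Then
\[
\big|\E\langle F_Z,e\rangle\big|^{2^d}\leq\rho^{L+1}+(nb)^L\,\E\,\Lambda_{d-1}(ee').
\]
\end{cor}

\begin{proof}
Define $\tilde e(x,z)=\E[e(x)\mid Z=z]$. By (\ref{eq:dual}), the left side is $|\langle F,\tilde e\rangle|^{2^d}\leq\Lambda_d(\tilde e)$. Apply Proposition \ref{prop:slice} to $\tilde e$. Since $\tilde e_Z\tilde e_{Z'}=\E[ee'\mid Z,Z']$ and $\Lambda_{d-1}$ is convex, Jensen's inequality finishes the proof.
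\end{proof}

\section{Learning Dual Functions}

We have \emph{query access} to a bounded $f$ if, at any chosen $x$, we can draw a fresh random value in $[-1,1]$ with mean $f(x)$. We randomly round each answer to $\pm1$, preserving its mean. Query access to $f$ gives query access to $\D_df$: draw the directions and multiply $2^d-1$ independent answers. A \emph{circuit} is a straight-line program with arithmetic, comparison, and selection gates. Running time counts these operations, random draws, and queries.

This section proves our main result.

\begin{proposition}\label{prop:main}
Fix either scheme and $1\leq d\leq k+1$. There is an algorithm $\textsc{Learn}_d(f,\eps)$ that, given query access to a bounded $f$ on $X_n$, returns a circuit computing a bounded function $g$ with
\[
\E\|g-\D_df\|_2^2\leq\eps^2.
\]
The circuit makes no queries, and the running time is $(nb/\eps)^{O(\Gamma^d)}$.
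\end{proposition}

The proof is by induction on $d$. We will repeatedly use that, by (\ref{eq:dual}), the output satisfies
\begin{equation}\label{eq:progress}
\E\langle f,g\rangle\geq\Lambda_d(f)-\eps.
\end{equation}

\subsection{A Descent Iteration}

Let $\clip_M$ denote pointwise truncation to $[-M,M]$. Take $0<\eta\leq1/4$, $M\geq1$, and $0<\lambda\leq1/M$. Set $\tau=\eta\lambda$, and suppose $T=\tau^{-2}$ is an integer. For a random bounded target $H$ and random bounded functions $u_t$, consider the iteration
\begin{equation}\label{eq:iter}
w_0=0,\qquad w_{t+1}=\clip_M\big(w_t+\tau(u_t-\lambda v_t)\big),\qquad 0\leq t<T,
\end{equation}
where either $v_t=w_t$ throughout or $v_t=\sgn(w_t)$ throughout. Write $e_t=H-w_t$ for the residual, and $\beta_t=w_t+\tau(u_t-\lambda v_t)-w_{t+1}$ for the amount removed by truncation.

\begin{proposition}\label{prop:descent}
Suppose $\E\langle e_t,u_t\rangle\geq\gamma_t-\tau/2$ for numbers $\gamma_t\geq0$. Then
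\[
\frac1T\sum_{t<T}\gamma_t\leq2\lambda,\qquad
\frac1T\sum_{t<T}\E\langle e_t,v_t\rangle\geq-3\eta,\qquad
(M-1)\sum_{t<T}\E\|\beta_t\|_1\leq\frac2\eta.
\]
\end{proposition}

\begin{proof}
Wherever $\beta_t\neq0$ we have $w_{t+1}=M\sgn(\beta_t)$, and so $\beta_t(w_{t+1}-H)\geq(M-1)|\beta_t|$. Also $|u_t-\lambda v_t|\leq2$. Therefore
\begin{align*}
\|e_{t+1}\|_2^2+2(M-1)\|\beta_t\|_1&\leq\|e_t-\tau(u_t-\lambda v_t)\|_2^2\\
&\leq\|e_t\|_2^2-2\tau\langle e_t,u_t-\lambda v_t\rangle+4\tau^2.
\end{align*}
Sum over $t$, take expectations, and divide by $2\tau T=2/\tau$. Since $\|e_0\|_2\leq1$, we obtain
\[
\frac1T\sum_t\gamma_t+\tau(M-1)\sum_t\E\|\beta_t\|_1\leq\frac\lambda T\sum_t\E\langle e_t,v_t\rangle+3\tau.
\]
The left side is nonnegative, which gives the second claim. For both choices of $v_t$ we have $e_tv_t\leq1$ pointwise. The right side is thus at most $2\lambda$, which gives the other two claims.
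\end{proof}

\subsection{The Algorithm}

We begin with $d=1$, where the low-degree algorithm of \citet{lmn} suffices. The Fourier coefficients of $\D_1f$ are $\rho^{|\xi|}\widehat f(\xi)$. Let $L\geq0$ be the least integer with $\rho^{2(L+1)}\leq\eps^2/2$. Query $N=\lceil2(nb)^L/\eps^2\rceil$ independent uniform points $x^{(s)}$, receive answers $y_s$, and return
\[
g(x)=\clip_1\Big(\frac1N\sum_{s=1}^Ny_s\sum_{|S|\leq L}\rho^{|S|}\prod_{l\in S}\big(b\,\mathbf{1}[x_l=x_l^{(s)}]-1\big)\Big).
\]
The function inside $\clip_1$ is the Fourier series of $\D_1f$ over $|\xi|\leq L$, with each $\widehat f(\xi)$ replaced by an unbiased estimate of variance at most $1/N$. Truncation cannot increase the distance to a bounded function. The expected squared error is therefore at most $\rho^{2(L+1)}+(nb)^L/N\leq\eps^2$. We have $L=0$ in the uniform scheme and $L=O(\log(2/\eps))$ in the partition scheme. This proves Proposition \ref{prop:main} for $d=1$.

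Now let $d\geq2$, assume the result for $d-1$, and write $F=\D_df$. Let $\eta$ be the largest integer power of two not exceeding $\eps^2/(27n)$, and put
\[
M=4\eta^{-2},\qquad\kappa=\big(\eta/(2M)\big)^{2^d}.
\]
Let $L\geq0$ be the least integer with $\rho^{L+1}\leq\kappa/2$. Let $\lambda$ be the largest integer power of two not exceeding $\kappa/(4(nb)^L)$. The remaining parameters are
\[
\tau=\eta\lambda,\quad T=\tau^{-2},\quad
\lambda'=\tfrac12(\eta\tau)^{2^{d-1}},\quad\tau'=\eta\lambda',\quad T'=(\tau')^{-2},\quad
\sigma=\frac{\tau'}{4M}.
\]
Note that $2M\sigma=\tau'/2\leq\tau/2$ and $\sigma\leq\eta\tau$.

Stage $i$ builds a list $q_{i,0},\ldots,q_{i,T-1}$ of bounded functions on $X_i$, each given by a circuit. It uses two procedures. $\textsc{Fit}_i$ approximates a requested slice of $F$ using the list of stage $i$. $\textsc{Reduce}_i$ assembles an approximation to a random slice from the previous stage, and returns the part that the current list does not yet explain. All calls use fresh randomness.

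\begin{algorithm}[h]
\caption{$\textsc{Fit}_i(z)$ for $z\in X_{n-i}$}
\begin{algorithmic}
\STATE If $i=0$, return the average of $1/\eta$ queries to $F$ at $z$.
\STATE $g_0\gets0$
\FOR{$s=0$ {\bfseries to} $T'-1$}
\STATE $\psi_{s,t}\gets\textsc{Learn}_{d-1}\big((F_z-g_s)q_{i,t}/2,\ \sigma\big)$ for each $t<T$
\STATE $g_{s+1}\gets\clip_1\big(g_s+\tau'\big(\frac1T\sum_{t<T}q_{i,t}\psi_{s,t}-\lambda'g_s\big)\big)$
\ENDFOR
\STATE Return $g_s$ for a uniformly random $s\in\{0,\ldots,T'-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\textsc{Reduce}_i(t)$, which uses $q_{i,0},\ldots,q_{i,t-1}$}
\begin{algorithmic}
\STATE Draw $Z$ uniformly from $X_{n-i}$.
\STATE Define $g$ on $X_i$ by $g(\cdot,a)\gets\textsc{Fit}_{i-1}((a,Z))$ for each $a\in\mathbb{Z}_b$.
\STATE $w_0\gets0$
\FOR{$s=0$ {\bfseries to} $t-1$}
\STATE $G_s\gets q_{i,s}(g-w_s)/(2M)$
\STATE $\varphi_s\gets\textsc{Learn}_{d-1}(G_s,\sigma)$
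\STATE $w_{s+1}\gets\clip_M\big(w_s+\tau(q_{i,s}\varphi_s-\lambda w_s)\big)$
\ENDFOR
\STATE Return $(g-w_t)/(2M)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\textsc{Learn}_d(f,\eps)$}
\begin{algorithmic}
\FOR{$i=1$ {\bfseries to} $n$}
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE $q_{i,t}\gets\textsc{Reduce}_i(t)$
\ENDFOR
\ENDFOR
\STATE Return $\textsc{Fit}_n$ applied to the empty string.
\end{algorithmic}
\end{algorithm}

Every function passed to $\textsc{Learn}_{d-1}$ is bounded. We have query access to it by evaluating circuits that are already built and, in \textsc{Fit}, making one query to $F$.

\subsection{Statistical Guarantees}

Define $\Delta_i=\E\|F_Z-\textsc{Fit}_i(Z)\|_2^2$. The expectation is over the lists, an independent uniform $Z\in X_{n-i}$, and the randomness of the call.

\begin{proposition}\label{prop:step}
We have $\Delta_0\leq\eta$, and $\Delta_i\leq\Delta_{i-1}+26\eta$ for $1\leq i\leq n$. In particular, $\Delta_n\leq\eps^2$.
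\end{proposition}

\begin{proof}
The bound on $\Delta_0$ is the variance bound for an average. Fix $i\geq1$ and abbreviate $q_t=q_{i,t}$. For the analysis, make one additional call $\textsc{Reduce}_i(T)$ after the list is complete. Let $Z,g,w_t,G_t,\varphi_t$ be the variables of this call, and put $e_t=g-w_t$. By the construction of $g$,
\[
\E\|F_Z-g\|_2^2=\Delta_{i-1}.
\]
We first show that a random iterate $w_t$ approximates $F_Z$ almost as well as $g$ does. We then show that $\textsc{Fit}_i(Z)$ does almost as well as this iterate.

\emph{The iterate is accurate.} The additional call runs (\ref{eq:iter}) with $H=g$, $u_t=q_t\varphi_t$, and $v_t=w_t$. By (\ref{eq:progress}),
\[
\E\langle e_t,u_t\rangle=2M\,\E\langle G_t,\varphi_t\rangle\geq2M\big(\E\Lambda_{d-1}(G_t)-\sigma\big)\geq\E\Lambda_{d-1}(G_t)-\tau/2.
\]
Let $(w,e)=(w_t,e_t)$ for an independent uniform $t\in\{0,\ldots,T-1\}$. Since $M-1\geq2\eta^{-2}$, Proposition \ref{prop:descent} gives
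\begin{equation}\label{eq:reduce}
\frac1T\sum_{t<T}\E\Lambda_{d-1}(G_t)\leq2\lambda,\qquad\E\langle e,w\rangle\geq-3\eta,\qquad\sum_{t<T}\E\|\beta_t\|_1\leq\eta.
\end{equation}

Fix $t$, and condition on the lists of the earlier stages and on $q_0,\ldots,q_{t-1}$. The call that produced $q_t$ and the first $t$ steps of the additional call are then independent runs of the same procedure. Their outputs are $q_t$ and $e_t/(2M)$, whose product is $G_t$. Corollary \ref{cor:slice} therefore applies conditionally. Averaging over the conditioning and over $t$, and using the concavity of $y\mapsto y^{1/2^d}$, we get
\begin{equation}\label{eq:orth}
\E\langle F_Z,e\rangle\leq2M\big(\rho^{L+1}+2\lambda(nb)^L\big)^{1/2^d}\leq2M\kappa^{1/2^d}=\eta.
\end{equation}
Because $g=w+e$, we have the identity
\[
\|F_Z-w\|_2^2=\|F_Z-g\|_2^2+2\langle F_Z,e\rangle-2\langle w,e\rangle-\|e\|_2^2.
\]
Together with (\ref{eq:reduce}) and (\ref{eq:orth}), this yields
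\begin{equation}\label{eq:w}
\E\|F_Z-w\|_2^2\leq\Delta_{i-1}+8\eta.
\end{equation}

\emph{The fit competes with the iterate.} Let $g'=\textsc{Fit}_i(Z)$ for the same $Z$, and put $r=F_Z-g'$. Then $|r|\leq2$ and $\E\|r\|_2^2=\Delta_i$. This call runs (\ref{eq:iter}) with target $F_Z$, truncation level one, and parameters $\lambda',\tau',T'$. By (\ref{eq:progress}) and $2\sigma\leq\tau'/2$, the hypothesis of Proposition \ref{prop:descent} holds with
\[
\gamma_s=\frac1T\sum_{t<T}\E\Lambda_{d-1}\big((F_Z-g_s)q_t/2\big).
\]
That proposition and Jensen's inequality give
\begin{equation}\label{eq:fit}
\E\langle r,g'\rangle\geq-3\eta,\qquad\frac1T\sum_{t<T}\E\|rq_t/2\|_{[d-1]}\leq(2\lambda')^{1/2^{d-1}}=\eta\tau.
\end{equation}

Unrolling the additional call gives
\[
w_t=\sum_{s<t}(1-\tau\lambda)^{t-1-s}\,(\tau q_s\varphi_s-\beta_s).
\]
Write $\varphi_s$ as $\D_{d-1}G_s$ plus an error. By (\ref{eq:dual}), every outcome of the randomness satisfies
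\[
|\langle r,q_s\varphi_s\rangle|\leq2\|rq_s/2\|_{[d-1]}+2\|\varphi_s-\D_{d-1}G_s\|_2.
\]
The last norm has expectation at most $\sigma$. Using (\ref{eq:reduce}), (\ref{eq:fit}), and $\tau T=1/\tau$, we obtain
\[
\E|\langle r,w\rangle|\leq\tau T(2\eta\tau+2\sigma)+2\eta\leq6\eta.
\]
Finally, $r=(F_Z-w)+w-g'$, and so
\[
\Delta_i=\E\langle r,F_Z-w\rangle+\E\langle r,w\rangle-\E\langle r,g'\rangle\leq\tfrac12\Delta_i+\tfrac12\E\|F_Z-w\|_2^2+9\eta.
\]
By (\ref{eq:w}) this gives $\Delta_i\leq\Delta_{i-1}+26\eta$. Hence $\Delta_n\leq27n\eta\leq\eps^2$.
\end{proof}

\begin{rem}
The call $\textsc{Fit}_i$ queries $F$ directly and never calls $\textsc{Fit}_{i-1}$. Earlier stages enter it only through circuits that are already built. The recursion therefore has depth $d$, although there are $n$ stages.
\end{rem}

\subsection{Computational Complexity}

The next result, together with Proposition \ref{prop:step}, completes the induction for Proposition \ref{prop:main}.

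\begin{proposition}
The algorithm $\textsc{Learn}_d(f,\eps)$ runs in time $(nb/\eps)^{O(\Gamma^d)}$.
\end{proposition}

\begin{proof}
We have $L=0$ in the uniform scheme and $L=O(\log(2n/\eps))$ in the partition scheme. In both cases $T$, $T'$, and $1/\sigma$ are at most $(nb/\eps)^{O(\Gamma)}$. The algorithm makes $K=O(nbT^2T')$ calls to $\textsc{Learn}_{d-1}$ and $\textsc{Fit}_0$. By induction, the running time and output size of each call, with its queries at unit cost, are at most
\[
S=(nb/\sigma)^{O(\Gamma^{d-1})}=(nb/\eps)^{O(\Gamma^d)}.
\]

We store all constructed functions as gates of one circuit with input $(x_1,\ldots,x_n)$. Functions on $X_i$ read the first $i$ inputs. The function $g$ in $\textsc{Reduce}_i$ uses $x_i$ to select among $b$ existing gates. Every other operation is pointwise, and so no existing gate is ever copied. A call to $\textsc{Learn}_{d-1}$ sees its argument only through queries, and it contributes a separate subcircuit of size at most $S$. The whole circuit thus has size $O(KS)$.

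Each query made by such a call is answered with one evaluation of this circuit and fewer than $2^d$ queries to $f$. The total time is $(KS)^{O(1)}$.
\end{proof}

\begin{rem}
The numbers involved remain short. Query answers are $\pm1$, and every multiplication gate has one factor that is either a parameter or the output of a lower-order circuit. The product of the denominators of these factors is a common denominator for all gates. By induction on $d$, bit lengths obey a bound of the same form as the running time.
\end{rem}

\begin{rem}
In the uniform scheme, $\|\cdot\|_{[d]}$ is the Gowers $U^d$ norm. By (\ref{eq:progress}), every bounded $f$ on $\mathbb{F}_2^n$ with $\|f\|_{U^d}\geq\eps$ has correlation at least $\eps^{2^d}/2$ with a bounded circuit of size $(n/\eps)^{O(1)}$. We do not show that this circuit can be replaced by a polynomial phase.
\end{rem}

\section{Agnostic Learning}

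We now pass from dual functions to classifiers. This step is a form of distribution-specific agnostic boosting \citep{kk,feldman}. We carry it out by combining multiaccuracy with a calibration condition, as in \citet{ghkrw}. Let $f$ be the conditional mean of the label, so that $\err(c)=(1-\langle f,c\rangle)/2$.

\subsection{Classifiers of Bounded Gauge}

\begin{proposition}\label{prop:reg}
Given query access to a bounded $f$, one can compute in time $(nb/\eps)^{O(\Gamma^{k+1})}$ a circuit for a bounded function $w$ with
\[
\E\|f-w\|_{[k+1]}\leq\eps,\qquad\E\langle f-w,\sgn(w)\rangle\geq-\eps.
\]
\end{proposition}

\begin{proof}
Let $\eta$ be the largest integer power of two not exceeding $\eps/4$, and let $\lambda=\eta^{2^{k+1}}/2$. Run (\ref{eq:iter}) with $H=f$, $M=1$, $v_t=\sgn(w_t)$, and $u_t=\textsc{Learn}_{k+1}(e_t/2,\tau/4)$. Return $w_t$ for a uniformly random $t<T$.

By (\ref{eq:progress}), Proposition \ref{prop:descent} applies with $\gamma_t=\E\Lambda_{k+1}(e_t/2)$. Its first conclusion and Jensen's inequality give $\E\|f-w\|_{[k+1]}\leq2\eta$. Its second conclusion gives $\E\langle f-w,\sgn(w)\rangle\geq-3\eta$.
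\end{proof}

\begin{proposition}\label{prop:agnostic}
Let $W\geq1$, and consider any class of classifiers on $X_n$ with $\|c\|_A\leq W$. Under the uniform distribution, a membership query algorithm running in time $(nbW/\eps)^{O(\Gamma^{k+1})}$ achieves error at most $\OPT+\eps$ with probability at least $9/10$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:reg} with accuracy $\eps'=\eps/(4W)$. For every $c$ in the class, Proposition \ref{prop:gauge} gives
\[
\E\langle f,\sgn(w)\rangle\geq\E\|w\|_1-\eps'\geq\E\langle w,c\rangle-\eps'\geq\langle f,c\rangle-(W+1)\eps'.
\]
Thus $\E\err(\sgn(w))\leq\OPT+\eps/4$. By Markov's inequality, the error is at most $\OPT+\eps/2$ with probability at least $\eps/6$. Repeat $O(1/\eps)$ times, estimate each error to within $\eps/4$ on fresh random points, and return the best candidate.
\end{proof}

\subsection{Polynomials and Polynomial Threshold Functions}

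The algorithms below use membership queries and succeed with probability at least $9/10$. We assume $n\geq2$.

\begin{cor}\label{cor:cube}
Under the uniform distribution on $\{0,1\}^n$, polynomials of degree $k$ over $\mathbb{F}_2$ are agnostically learnable in time $(n/\eps)^{O(1)}$. PTFs of degree $k$, with arbitrary real coefficients, are agnostically learnable in time $(n/\eps)^{O(\log^{k+1}n)}$.
\end{cor}

\begin{proof}
Apply Proposition \ref{prop:agnostic} with $b=2$. For the first class use the uniform scheme, in which $(-1)^P$ is a phase and $W=1$. For the second use the partition scheme, in which $W=O(n^k\log n)$ by Proposition \ref{prop:ptf}.
\end{proof}

Other product distributions reduce to a grid of quantiles, as in \citet{hy}.

\begin{cor}\label{cor:product}
Consider a product distribution on $\mathbb{R}^n$ whose marginal distribution functions and quantile functions can be evaluated. Under this distribution, PTFs of degree $k$ are agnostically learnable in time $\exp(O(\log^{k+2}(n/\eps)))$. The hypothesis may be randomized if a marginal has atoms.
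\end{cor}

\begin{proof}
Generate a point as $x(U)$, where $U$ is uniform on $(0,1)^n$ and each coordinate is passed through its quantile function. Divide $(0,1)$ into $b=\lceil4kn/\eps\rceil$ equal intervals, and let $Y(U)\in X_n$ record the intervals containing the coordinates of $U$. We simulate a membership query at a cell by drawing $U$ uniformly from that cell and querying $x(U)$.

Fix a PTF $c$ of degree $k$. As a function of one coordinate of $U$, the value $c(x(U))$ is constant on each of at most $2k+1$ intervals, some of which may be points. Resampling that coordinate within its grid interval therefore changes the value with probability at most $2k/b$. Resampling all coordinates changes it with probability at most $2kn/b\leq\eps/2$.

Now choose an independent uniform representative for each coordinate and each grid interval. Replacing $U$ by its representatives has the same law as this resampling. Hence, for some choice of representatives, evaluating $c$ at them defines a classifier $\tilde c$ on $X_n$ with $\Pr[\tilde c(Y(U))\neq c(x(U))]\leq\eps/2$. This classifier is the sign of a $k$-local function.

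Propositions \ref{prop:ptf} and \ref{prop:agnostic}, with accuracy $\eps/2$, thus give a classifier on cells with error at most $\OPT+\eps$ in the stated time. To classify a point $x$, draw $U$ from its conditional law given $x(U)=x$ and classify $Y(U)$.
\end{proof}

Without noise, we can also learn a second layer of threshold gates.

\begin{cor}\label{cor:margin}
Suppose the labels are $f=\sgn(a_0+\sum_ja_jc_j)$, where the $c_j$ are PTFs of degree $k$ and the $a_j$ are integers with $\sum_{j\geq0}|a_j|\leq s$ for some $s\geq1$. Under the uniform distribution on $\{0,1\}^n$, error $\eps$ can be achieved in time $(ns/\eps)^{O(\log^{k+1}n)}$. This includes intersections and majorities of $\lfloor s/2\rfloor$ PTFs.
\end{cor}

\begin{proof}
Put $v=1+2(a_0+\sum_ja_jc_j)$. Then $fv\geq1$ pointwise, and Proposition \ref{prop:ptf} gives $\|v\|_A\leq W$ for some $W=O(sn^k\log n)$. For any bounded $w$ we have $f-w=f\,|f-w|$. Hence
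\[
\err(\sgn(w))\leq\|f-w\|_1\leq\langle f-w,v\rangle\leq W\|f-w\|_{[k+1]}.
\]
Apply Proposition \ref{prop:reg} with accuracy $\eps/(10W)$, and then Markov's inequality.
\end{proof}

\section{Conclusion}

We showed that dual functions of cube norms can be learned from queries, one coordinate at a time. This gives agnostic learners in polynomial time for constant-degree polynomials over $\mathbb{F}_2$, and in quasi-polynomial time for constant-degree PTFs. Both learners are improper, and so the first does not return a nearby polynomial. We also do not obtain polynomial time for PTFs. The superpolynomial cost comes entirely from the number $(nb)^L$ of low-degree characters, which appears in Proposition \ref{prop:slice} and in the case $d=1$. Whether this cost can be removed remains open.

\end{document}
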